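\documentclass[11pt,a4paper]{article}
\usepackage[square,numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{mathpazo}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\tC}{\widetilde{\mathbf{C}}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bi}{\boldsymbol{\iota}}
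\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bze}{\boldsymbol{\zeta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Price of Convexity: Sharp Selection Limits for the Plug-In Lasso With Block-Wise Missingness and Measurement Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
When predictors are noisy or missing by blocks, the natural unbiased estimate of their covariance is typically indefinite. CoCoLasso, DISCOM and AdapDISCOM replace it by a positive semi-definite matrix and then solve a convex Lasso problem. We ask how well the best such replacement can select variables. Consider $n$ subjects, $p$ Gaussian predictors with $p$ polynomially larger than $n$, and an $s$-sparse coefficient vector of norm at most one. If no subject is observed both completely and without error, we prove that the smallest max-norm error that can be guaranteed without false positives is of order
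\[
\min\big\{\sqrt{s\log p/n},\ (\log p/n)^{1/4}\big\}.
\]
The lower bound covers every positive semi-definite matrix computed from the predictors, with unlimited computation and an oracle penalty level, and CoCoLasso attains it. Keeping the indefinite matrix gives the error $\sqrt{\log p/n}+s/n$. We also bound what complete cases can repair. Finally, among positive semi-definite matrices with the usual entrywise accuracy, sign consistency is achievable if and only if $s^2\log p/n\to0$, whereas $s\log p/n\to0$ is enough for the indefinite matrix.

\section{Introduction}
Studies that combine imaging, genetic and clinical measurements rarely record every modality on every participant, and each instrument adds its own noise. Few subjects may be complete even though every pair of modalities is often observed together. The Lasso depends on the data only through second moments, so it can be run on moments estimated pair by pair. The difficulty is that the resulting covariance matrix has negative eigenvalues, which makes the Lasso objective unbounded below.

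For measurement errors, two remedies are in use. \citet{LW12} keep the indefinite matrix and restrict the coefficients to an $\ell_1$ ball. Support recovery for this nonconvex program under additive errors was studied by \citet{SFT15} and \citet{LW17}. \citet{DZ17} instead project the matrix on the positive semi-definite (PSD) cone in the max norm. Their estimator, CoCoLasso, is convex, and they prove its sign consistency when $s^2\log p/n\to0$. This is still the condition quoted for it in recent work \citep{NZM26}, although a sample of order $s\log p$ suffices with clean Gaussian data \citep{Wai09}. The projection at most doubles the entrywise error, so it appears to cost only a constant. \citet{FJSZ19} make this point for graphical models, and attribute a small loss in their experiments to shrinkage of the off-diagonal entries.

For missing data, \citet{TFN19} use a weighted projection, called HMLasso. DISCOM \citep{YLSL20} shrinks the within-modality and cross-modality blocks separately. AdapDISCOM \citep{Balde25} gives each modality its own weight and is intended for missing blocks and measurement errors together. Its error bound contains the factor $\|\bbe^0\|_1$, and its selection theorem again assumes $s^2\log p/n\to0$. For the $\ell_2$ loss, Dantzig-type estimators that use the indefinite matrix are now known to be minimax optimal \citep{WWBS19,RB26}.

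These results do not say whether the factor $\|\bbe^0\|_1$ and the quadratic sample size come from the proofs, from the particular weights and projections, or from positivity itself. Ordinary minimax bounds cannot decide this, because they do not separate convex from nonconvex procedures. Lower bounds for a class of procedures are known for prediction with separable penalties and ill-conditioned designs \citep{ZWJ17}. We know of none for the class obtained by varying the covariance matrix in the Lasso.

We show that, for variable selection, positivity itself is responsible. Our contributions are (i) a lower bound on the max-norm error without false positives that holds for every PSD matrix computed from the predictors and accounts for the number of complete cases; (ii) a matching upper bound for CoCoLasso when complete cases are few, including a fourth-root regime; and (iii) the necessity of $s^2\log p/n\to0$ for sign consistency with any entrywise accurate PSD matrix. As a benchmark, we also analyze the nonconvex program in the same model.

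Section~\ref{sec:method} describes the model, the mechanism behind the lower bounds and the three theorems. Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Method}\label{sec:method}
We start with the model and the class of procedures. We then show that PSD estimators shrink weak correlations, and derive the consequences for the Lasso.

For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ denote the largest absolute entry, the largest absolute row sum, the Frobenius norm and the spectral norm. The coordinate vectors are $\be_t$. We put
\[
\nu=\sqrt{\log p/n}.
\]
The letters $c$ and $C$ denote positive constants that depend only on the fixed quantities in condition (\textbf{A1}) below and may change from line to line.

\subsection{Plug-in Lasso under missing data and additive measurement error}
For $i=1,\ldots,n$, let $y_i=\bx_i\T\bbe^0+\varepsilon_i$, with $\bx_i\sim\mathcal N(\mathbf 0,\Sigma)$ and $\varepsilon_i\sim\mathcal N(0,1)$. The predictors form $K\ge1$ modalities of size $p/K$, and $k(j)$ is the modality of predictor $j$. Let $z_{ij}=x_{ij}+w_{ij}$ with $w_{ij}\sim\mathcal N(0,\tau_{k(j)}^2)$. All the $\bx_i$, $\varepsilon_i$ and $w_{ij}$ are independent. We observe $y_i$ and those $z_{ij}$ for which $k(j)$ lies in a fixed nonempty set $O_i$.

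Let $n_{kl}$ be the number of subjects with both modalities $k$ and $l$, and let $\mathbb P_{kl}$ denote the average over these subjects. A subject is \emph{clean} if all of its modalities are observed without error, and $n_0$ is the number of clean subjects. Thus $n_0$ counts the complete cases if every $\tau_k$ is zero, and $n_0=0$ otherwise. Write $J=\supp(\bbe^0)$ and $\beta^0_{\max}=\|\bbe^0\|_{\max}$. The following conditions hold throughout.

\medskip
(\textbf{A1}). The quantities $K$, $\tau_1,\ldots,\tau_K\ge0$, $D\ge2$ and $\delta_0\in(0,1)$ are fixed and known, $\min_{k,l}n_{kl}\ge n/D$, and $\log p\le n\le p^{1-\delta_0}$.

\medskip
(\textbf{A2}). The pair $(\Sigma,\bbe^0)$ lies in the class $\mathcal P_s$, in which $\Sigma$ has unit diagonal and eigenvalues in $[1/D,D]$, $|J|\le s$, $\|\bbe^0\|_2\le1$, and
\[
\|\Sigma_{JJ}\|_\infty\le D,\qquad \|\Sigma_{JJ}^{-1}\|_\infty\le D,\qquad \|\Sigma_{J^cJ}\Sigma_{JJ}^{-1}\|_\infty\le1-1/D .
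\]
The last inequality is the irrepresentable condition. Every $\Sigma$ with unit diagonal and $\|\Sigma-\Id\|_\infty\le1/4$ meets these requirements for every $J$. Our lower bounds use only such matrices.

The unbiased estimates $\tS$ of $\Sigma$ and $\tC$ of $\Sigma\bbe^0$ have entries
\[
\widetilde\sigma_{jt}=\mathbb P_{k(j)k(t)}(z_jz_t)-\tau_{k(j)}^2\mathbf 1\{j=t\},\qquad \widetilde c_j=\mathbb P_{k(j)k(j)}(z_jy).
\]
Given a symmetric matrix $\hS$, the \emph{plug-in Lasso} minimizes
\begin{equation}\label{eq:lasso}
F(\bb)=\tfrac12\bb\T\hS\bb-\tC\T\bb+\lambda\|\bb\|_1
\end{equation}
over $\mathbb R^p$. A minimizer can exist only if $\hS$ is PSD. By a \emph{PSD estimator} we mean any measurable, possibly randomized, function of the observed predictors with values in the PSD cone. Examples are the matrices of CoCoLasso and HMLasso, and the PSD matrices of DISCOM and AdapDISCOM with weights chosen without the response.

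We say that $\hS$ has \emph{resolution} $r$ if, for every $(\Sigma,\bbe^0)\in\mathcal P_s$, with probability at least $1-1/n$ there exist $\lambda\ge0$ and a minimizer $\widehat\bbe$ of (\ref{eq:lasso}) such that
\begin{equation}\label{eq:res}
\supp(\widehat\bbe)\subseteq J\qquad\text{and}\qquad\|\widehat\bbe-\bbe^0\|_{\max}\le r .
\end{equation}
This is the usual form of a selection guarantee \citep{Wai09,DZ17}: no irrelevant predictor is selected, and every coefficient larger than $r$ in modulus is found with its sign. The penalty $\lambda$ may depend on all the data and on the true parameters.

\subsection{Attenuation of weak correlations by positive semi-definite estimators}\label{sec:star}
The lower bounds use a random covariance matrix in which one predictor is weakly correlated with many others. Let $d=2\lceil p/\log p\rceil$. Set aside $d$ predictors, called \emph{hubs}, and $d$ further disjoint groups, called \emph{sites}, each containing one predictor from every modality. For a site $t$, let $\bi_t\in\mathbb R^p$ be the unit vector equal to $K^{-1/2}$ on that site. The combination $\bi_t\T\bx_i$ is observed exactly only when subject $i$ is clean.

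Draw a hub $j$, distinct sites $t_1,\ldots,t_q$ and signs $\xi_1,\ldots,\xi_q$ uniformly at random. With $\bmm=\sum_a\xi_a\bi_{t_a}$, put
\begin{equation}\label{eq:star}
\Sigma=\Id+\rho\,(\be_j\bmm\T+\bmm\be_j\T)+\rho^2\Big(\bmm\bmm\T-\sum_a\bi_{t_a}\bi_{t_a}\T\Big).
\end{equation}
This is the covariance obtained from a standard Gaussian vector $\bx$ by replacing each $\bi_{t_a}\T\bx$ with $\rho\xi_ax_j+\sqrt{1-\rho^2}\,\bi_{t_a}\T\bx$. If $q\rho\le1/(8K)$, it has unit diagonal, $\|\Sigma-\Id\|_{\max}\le\rho$ and $\|\Sigma-\Id\|_\infty\le1/4$. Let $\mathcal D$ consist of the observed predictors, the true values of all the hubs, and any independent randomization.

\begin{proposition}\label{prop}
There are constants $\gamma,c_0\in(0,1/2)$ such that the following holds for large $p$. Let $\rho=c_0\nu$ and $1\le q\le1/(8K\rho)$. Let $\bpsi_1,\ldots,\bpsi_d$ be functions of $\mathcal D$ with values in a Euclidean unit ball, such that
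\begin{equation}\label{eq:eta}
|\langle\bpsi_t,\bpsi_{t'}\rangle|\le c_0^3\min\big\{1,\sqrt{\log p/n_0}\big\}\qquad\text{for all }t\ne t'.
\end{equation}
Fix $a\le q$, and let $\bv$ be a function of $\mathcal D$, $j$ and $(t_b,\xi_b)_{b\ne a}$ with values in the same ball. Then, under (\ref{eq:star}),
\[
\E\big[\xi_a\langle\bv,\bpsi_{t_a}\rangle\big]\le(1-\gamma)\rho .
\]
\end{proposition}

To interpret this, take $\bpsi_t=\hS^{1/2}\bi_t$ and $\bv=\hS^{1/2}\be_j$, up to normalization. The left side is then the mean estimate of a covariance whose true value is $\rho$, and a fixed fraction of it is lost. The reason is that the entries of a PSD matrix are inner products, and so obey a form of the Gaussian maximal correlation inequality \citep{Geb41}.

On one entry the loss is harmless, since it is no larger than the max-norm error of $\tS$. However, the $q$ losses all point the same way. For $\bbe^0=\bmm/\sqrt q$ they add up to a bias of order $\sqrt q\,\nu\asymp\|\bbe^0\|_1\nu$ at the irrelevant predictor $j$. Letting $\bv$ depend on the other sites will allow us to follow this bias through the matrix inversion performed by the Lasso.

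\subsection{Theoretical Study}
We first give upper bounds with and without a PSD correction. We then state the lower bound for all PSD estimators, and finish with sign consistency.

\subsubsection{Upper Bounds}
\begin{theorem}\label{thm:upper} ~\\
\textbf{Projected matrix.} Let $\hS$ minimize $\|\hS-\tS\|_{\max}$ over the PSD cone. Then $\hS$ has resolution $C\min\{\sqrt s\,\nu,\sqrt\nu\}$.\\
\textbf{Indefinite matrix.} Suppose that $n\ge Cs\log p$ and $\lambda\ge C(\nu+s\beta^0_{\max}/n)$. Then, with probability at least $1-1/p$, the function (\ref{eq:lasso}) with $\hS=\tS$ has a unique minimizer on $\{\|\bb\|_1\le1/\nu\}$, and this minimizer satisfies (\ref{eq:res}) with $r=2D\lambda$.
\end{theorem}

\begin{remark}
The term $\sqrt s\,\nu$ corresponds to Theorem 2 of \citet{DZ17}. The term $\sqrt\nu$ requires no condition on $s$. The second part is a counterpart, for missing blocks, of Corollary 2 of \citet{LW17}. Both proofs use the primal--dual witness method \citep{Wai09}. The second also leaves out one predictor at a time, as in \citep{EK13,JM18}.
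\end{remark}

\subsubsection{Lower Bound for All Positive Semi-Definite Estimators}
\begin{theorem}\label{thm:lower}
There are constants $c$ and $C$ such that, if $\min\{s,1/\nu,n/n_0\}\ge C$, then no PSD estimator has resolution
\[
c\,\min\left\{\sqrt{\frac{s\log p}{n}},\ \ \Big(\frac{\log p}{n}\Big)^{1/4},\ \ \sqrt{\frac{\log p}{n_0}}\right\}.
\]
If in addition $n_0\le\max\{n/s,\sqrt{n\log p}\}$, which holds whenever some modality is measured with error, then the best resolution of a PSD estimator is of exact order $\min\{\sqrt{s\log p/n},(\log p/n)^{1/4}\}$.
\end{theorem}

\begin{remark}
When clean subjects are this few and $s\le\sqrt{n/\log p}$, convexity costs exactly a factor of order $\sqrt s$. At the upper end of that range the indefinite matrix gives $(\log p/n)^{1/2}$ and the best PSD matrix gives $(\log p/n)^{1/4}$. When $n_0$ is larger, the bound is $\sqrt{\log p/n_0}$, the usual order for the ordinary Lasso on $n_0$ observations. In this sense $n$ incomplete subjects are worth at most about $n/s$ clean ones in that range of $s$. The theorem assumes nothing about the accuracy, structure or computability of $\hS$.
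\end{remark}

\subsubsection{Model Selection Consistency}
We now let $n\to\infty$ and ask only for the signs. Let $\mathcal P_s(M)$ contain the pairs in $\mathcal P_s$ whose nonzero coefficients have modulus between $1/(M\sqrt s)$ and $1/\sqrt s$. For a given procedure, put
\[
\pi_n(M)=\inf_{\mathcal P_s(M)}P\big(\text{some }\lambda\ge0\text{ gives a minimizer with }\sign(\widehat\bbe)=\sign(\bbe^0)\big).
\]
The procedure is \emph{sign consistent} if $\pi_n(M)\to1$ for every fixed $M$. We call $\hS$ \emph{entrywise accurate} if $\|\hS-\Sigma\|_{\max}=O_p(\nu)$ uniformly over $\mathcal P_s$. This is the property on which the selection proofs in \citep{DZ17,Balde25} rest.

\begin{theorem}\label{thm:sign}
Suppose that $s\log p/n\to0$ and $n_0/n\to0$.\\
\textbf{Indefinite matrix.} The constrained program of Theorem~\ref{thm:upper} is sign consistent.\\
\textbf{PSD matrices.} An entrywise accurate PSD estimator with a sign consistent plug-in Lasso exists if and only if $s^2\log p/n\to0$. Moreover, if $\liminf s^2\log p/n>0$, then every entrywise accurate PSD estimator satisfies
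\[
\lim_{M\to\infty}\limsup_{n\to\infty}\pi_n(M)=0 .
\]
\end{theorem}

\begin{remark}
The quadratic condition in \citep{DZ17,Balde25} therefore cannot be removed by a better proof or by another accurate correction. Incomplete subjects can even do harm. If $s\log p\ll n_0\ll n\le s^2\log p$, the Lasso on the complete cases alone is sign consistent, by Theorem~\ref{thm:upper} applied to those cases, while CoCoLasso on the whole sample is not.
\end{remark}

\section{Discussion}\label{sec:disc}
The hard instances are Gaussian, diagonally dominant and well inside the irrepresentable condition. The difficulty comes only from many small correlations between an irrelevant predictor and the relevant ones. They are too weak to be located one by one. An unbiased matrix accounts for them on average, whereas a PSD matrix with the correct diagonal has to shrink them. A comparison in the max norm cannot see this difference.

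The results have limits. They are worst-case statements for $p$ polynomially larger than $n$. They concern the Lasso solution itself, and give no lower bound for prediction, for the $\ell_2$ loss, or for a solution that is later thresholded or debiased. The matrix may not depend on the response, so weights chosen by cross-validation on $y$ are not covered, although $\lambda$ is unrestricted. Theorem~\ref{thm:lower} uses the confidence level $1-1/n$, and Theorem~\ref{thm:sign} obtains failure with probability near one by assuming entrywise accuracy. We do not know whether both restrictions can be dropped at once.

\section{Conclusion}
With missing blocks or noisy predictors, making the Lasso convex through its covariance matrix has a statistical cost that grows polynomially with the sparsity. When clean subjects are few, the max-norm projection is already rate optimal among PSD corrections. Better selection guarantees then require a change of procedure, and keeping the indefinite matrix under an $\ell_1$ constraint is one change that works.

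\section{Appendix}
\subsection{Proof}
The proof of Proposition~\ref{prop} uses a bound for random kernel matrices. For a function $h(u,v)$ of two independent standard Gaussian vectors, $\|h\|_{\op}$ denotes the norm of the associated integral operator on $L^2$.

\begin{lemma}\label{lem:kernel}
Let $U_1,\ldots,U_d,V_1,\ldots,V_d$ be independent standard Gaussian vectors, and let $d,k\ge2$. Then
\[
\frac1d\Big(\E\big\|(h(U_j,V_t))_{j,t}\big\|_{\op}^2\Big)^{1/2}\le\|h\|_{\op}+C\sqrt{\log d}\;d^{1/k-1/2}\|h\|_{L^k}.
\]
\end{lemma}

\begin{proof}
The inequality of \citet{Rud99}, applied in the span of fixed vectors $Y_1,\ldots,Y_d$ of a Hilbert space, states that for independent random signs
\[
\E\Big\|\sum_j\pm Y_j\otimes Y_j\Big\|_{\op}\le C\sqrt{\log d}\,\max_j\|Y_j\|\,\Big\|\sum_jY_j\otimes Y_j\Big\|_{\op}^{1/2}.
\]
For i.i.d.\ $Y_j$, symmetrization and Cauchy--Schwarz lead to a quadratic inequality whose solution is
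\[
\Big(\E\Big\|\frac1d\sum_jY_j\otimes Y_j\Big\|_{\op}\Big)^{1/2}\le\|\E Y_1\otimes Y_1\|_{\op}^{1/2}+C\Big(\frac{\log d}d\E\max_j\|Y_j\|^2\Big)^{1/2}.
\]
Apply this, given the $V_t$, to $Y_j=d^{-1/2}(h(U_j,V_t))_t$. The conditional second moment of $Y_1$ has the same norm as $d^{-1}\sum_tY_t'\otimes Y_t'$, where $Y_t'=h(\cdot,V_t)\in L^2$. Apply it again to the $Y_t'$, whose second moment has norm $\|h\|_{\op}^2$. In both cases Jensen's inequality bounds the expected maximum by $d^{2/k}\|h\|_{L^k}^2$. Minkowski's inequality combines the two bounds.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop}}]
Write $\E_0$ for expectation under $\Sigma=\Id$. All $o(\cdot)$ terms are uniform as $p\to\infty$.

\medskip\noindent\textbf{Step 1}: the likelihood ratio.
Let $U_j\in\mathbb R^n$ be the true column of hub $j$. The conditional mean of $\bi_t\T\bx_i$ given the observed values of site $t$ for subject $i$ is a linear form in those values, with variance
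\[
\kappa_i^2=\frac1K\sum_{k\in O_i}\frac1{1+\tau_k^2}.
\]
Write this form as $\kappa_iV_{it}$, and put $V_t=(V_{it})_{i\le n}$. We have $\kappa_i=1$ on the set $I_0$ of clean subjects. Elsewhere $\kappa_i\le\kappa$, for a constant $\kappa\in[1/2,1)$. Set
\[
\gamma=(1-\kappa)/2,\qquad k_0=\lceil8/\delta_0\rceil,\qquad c_0=\min\{\gamma/4,\,1/(2k_0)\}.
\]

The residual of the observed site after regression on $V_{it}$ is uncorrelated with $V_{it}$ and with $\bi_t\T\bx_i$. Under (\ref{eq:star}), each site keeps its marginal law and depends on the other predictors only through $\bi_t\T\bx_i$. The residuals are therefore independent of all the $U$'s and $V$'s, with a law that does not depend on the parameters. Moreover, $V_{it_a}$ has correlation $\xi_a\rho\kappa_i$ with $U_{ij}$, and the sites are independent given $U_j$. Hence the likelihood ratio of $\mathcal D$ with respect to $\Sigma=\Id$ is
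\[
\prod_{a\le q}L^{\xi_a}(U_j,V_{t_a}),\qquad L^\pm(u,v)=\prod_{i\le n}M_{\pm\rho\kappa_i}(u_i,v_i).
\]
Here $M_\varrho$ is the density of a standard normal pair with correlation $\varrho$ relative to an independent pair. Mehler's formula reads $M_\varrho(u,v)=\sum_{l\ge0}\varrho^lH_l(u)H_l(v)$, where the $H_l$ are the orthonormal Hermite polynomials.

\medskip\noindent\textbf{Step 2}: two kernels.
A superscript $0$ denotes restriction to the subjects in $I_0$. Define
\[
\ell=\tfrac12(L^+-L^-),\qquad h(u,v)=\ell(u,v)-\rho\langle u^0,v^0\rangle .
\]
By Mehler's formula, $\ell$ contains only Hermite terms of odd total degree, and $h$ omits the linear terms of the clean subjects. Thus $\|h\|_{\op}\le\max\{\kappa\rho,\rho^3\}=\kappa\rho$.

Let $\theta=c_0\min\{1,\sqrt{\log p/n_0}\}\ge\rho$. Define $\ell_\theta$ and $h_\theta$ in the same way on $\mathbb R^{I_0}$, with every correlation equal to $\theta$. Then $\|h_\theta\|_{\op}\le\theta^3$ and $\|\ell_\theta\|_{L^1}\le1$.

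For $k|\varrho|\le1/2$, a Gaussian integral gives
\[
\E_0M_\varrho^k=(1-\varrho^2)^{-(k-1)/2}\big(1-(k-1)^2\varrho^2\big)^{-1/2}\le e^{k^2\varrho^2}.
\]
In both kernels the squared correlations sum to at most $c_0^2\log p$. So $h$ and $h_\theta$ have $L^{k_0}$ norm at most $p^{k_0c_0^2}+C\sqrt{\log p}\le Cp^{\delta_0/8}$. Since $n\le p^{1-\delta_0}$, the last term in Lemma~\ref{lem:kernel} is $o(n^{-1/2})$, and hence $o(\rho)$, for both kernels and for matrices of size $d$ or $d/2$.

\medskip\noindent\textbf{Step 3}: the clean subjects contribute little.
Put $\bar\bpsi_i=d^{-1}\sum_tV_{it}\bpsi_t$ and
\[
\Omega=\sum_{i\in I_0}\|\bar\bpsi_i\|_2^2=\frac1{d^2}\sum_{t,t'}\langle V_t^0,V_{t'}^0\rangle\langle\bpsi_t,\bpsi_{t'}\rangle .
\]
The diagonal terms have total expectation at most $n_0/d=o(1)$. The off-diagonal part is $(d-1)/d$ times the average, over all sets $T$ of $d/2$ sites, of
\[
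\Omega_T=\frac4{d^2}\sum_{t\in T,\;t'\notin T}\frac{\ell_\theta(V_t^0,V_{t'}^0)-h_\theta(V_t^0,V_{t'}^0)}{\theta}\,\langle\bpsi_t,\bpsi_{t'}\rangle .
\]
By (\ref{eq:eta}) the inner products are at most $c_0^2\theta$ in modulus, so the $\ell_\theta$ part has expectation at most $c_0^2$. The matrix of these inner products has nuclear norm at most $d/2$. By Lemma~\ref{lem:kernel}, the $h_\theta$ part therefore has expectation at most $(\theta^3+o(\rho))/\theta$. This proves $\E_0\Omega\le2c_0^2+o(1)$.

Now let
\[
\bmu_j=\frac1d\sum_t\ell(U_j,V_t)\bpsi_t=\frac1d\sum_th(U_j,V_t)\bpsi_t+\rho\sum_{i\in I_0}U_{ij}\bar\bpsi_i .
\]
Averaged over $j$, the squared norms of the two terms are at most $d^{-2}\|(h(U_j,V_t))\|_{\op}^2$ and $\rho^2d^{-1}\|U^0\|_{\op}^2\Omega$, where $U^0$ and $V^0$ are the $n_0\times d$ matrices of clean rows. We have $\Omega\le\|V^0\|_{\op}^2/d$, and each of these two spectral norms exceeds $\sqrt d+\sqrt n+x$ with probability at most $e^{-x^2/2}$. As $n=o(d)$, it follows that $\E_0[d^{-1}\|U^0\|_{\op}^2\Omega]\le4\E_0\Omega+o(1)$. With Lemma~\ref{lem:kernel} we obtain
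\begin{equation}\label{eq:mu}
\Big(\E_0\avg_j\|\bmu_j\|_2^2\Big)^{1/2}\le(\kappa+3c_0+o(1))\,\rho .
\end{equation}

\medskip\noindent\textbf{Step 4}: change of measure.
Let $\omega=(t_b,\xi_b)_{b\ne a}$, $L_{j\omega}=\prod_{b\ne a}L^{\xi_b}(U_j,V_{t_b})$ and $\bar L_j=\avg_\omega L_{j\omega}$. For $|\varrho|,|\varrho'|\le\rho$ and a standard normal $Z$,
\[
\E\big[M_\varrho(u,Z)M_{\varrho'}(u,Z)\big]=M_{\varrho\varrho'}(u,u)\le e^{\rho^2(1+u^2)} .
\]
Suppose that $\omega$ and $\omega'$ share $Q$ sites. Integrating first over the sites and then over $U_j$, and using $q\rho^2\le1/4$, gives
\[
\E_0[L_{j\omega}L_{j\omega'}]\le\Lambda^Q,\qquad\Lambda=e^{3n\rho^2}\le p^{\delta_0/4}.
\]
For independent $\omega,\omega'$ we have $\E\binom Ql\le\binom ql(q/d)^l$. Since $q^2\le\rho^{-2}\le Cn$, this yields $\E_0\bar L_j^2\le\exp(q^2\Lambda/d)=1+o(1)$. The same integral shows that $\E_0[L_{j\omega}|\ell(U_j,V_t)|]\le\Lambda$ for a site $t$ of $\omega$.

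Because $\bv$ does not depend on $(t_a,\xi_a)$, we may average over this pair first:
\begin{align*}
\E\big[\xi_a\langle\bv,\bpsi_{t_a}\rangle\big]
&=\E_0\avg_{j,\omega}\frac{L_{j\omega}}{d-q+1}\sum_{t\notin\omega}\ell(U_j,V_t)\langle\bv,\bpsi_t\rangle\\
&\le\frac d{d-q+1}\Big(\E_0\avg_j\bar L_j\|\bmu_j\|_2+\frac{q\Lambda}d\Big).
\end{align*}
The last term is $o(\rho)$. By Cauchy--Schwarz and (\ref{eq:mu}), the bound is at most $(\kappa+3c_0+o(1))\rho\le(1-\gamma)\rho$.
\end{proof}

The remaining proofs use the standard bound for sample covariances \citep[Section 4.7]{Ver18}. For $m$ i.i.d.\ centered Gaussian vectors in $\mathbb R^k$ whose covariance has bounded norm, the spectral error is at most $C\{\sqrt{(k+x)/m}+(k+x)/m\}$ with probability at least $1-2e^{-x}$. Apply this to each pair of modalities and take union bounds. For a fixed set $A$ of at most $n$ predictors, with probability at least $1-p^{-2}$,
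\begin{equation}\label{eq:conc}
\|\tS-\Sigma\|_{\max}+\|\tC-\Sigma\bbe^0\|_{\max}\le C\nu,\qquad\|(\tC-\Sigma\bbe^0)_A\|_2\le C\big(\nu+\sqrt{|A|/n}\big).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $\bb$ be supported on $J$ and satisfy the KKT conditions of (\ref{eq:lasso}) on $J$. Put $\mathbf R=\tC-\hS\bb-\Sigma(\bbe^0-\bb)$. Then $\|\Sigma_{JJ}(\bbe^0-\bb)_J\|_{\max}\le\lambda+\|\mathbf R\|_{\max}$, so
\begin{equation}\label{eq:w1}
\|\bb-\bbe^0\|_{\max}\le D(\lambda+\|\mathbf R\|_{\max}).
\end{equation}
If $\|\mathbf R\|_{\max}\le\lambda/(4D)$, the irrepresentable condition gives $\|(\tC-\hS\bb)_{J^c}\|_{\max}\le(1-\frac1{2D})\lambda$. In that case, for every $\bh$,
\begin{equation}\label{eq:w2}
F(\bb+\bh)-F(\bb)\ge\tfrac12\bh\T\hS\bh+\tfrac{\lambda}{2D}\|\bh_{J^c}\|_1 .
\end{equation}

\medskip\noindent\textbf{Projected matrix.}
Since $\Sigma$ is PSD, the projection at most doubles the max-norm error. By (\ref{eq:conc}), the errors of $\hS$ and $\tC$ are at most $\nu'=C\nu$, with $C\ge1$. Let $B=\min\{3D\sqrt s,\nu^{-1/2}\}$ and $\lambda=4D\nu'(1+B)$. Let $\bb$ minimize $F$ among vectors supported on $J$ with $\|\bb\|_1\le B$. From $F(\bb)\le0$ we get
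\[
\bb\T\Sigma\bb+\lambda\|\bb\|_1\le2\bb\T\Sigma\bbe^0 .
\]
Hence $\|\bb\|_2\le2D$ and $\lambda\|\bb\|_1\le(\bbe^0)\T\Sigma\bbe^0\le D$. It follows that $\|\bb\|_1\le\min\{2D\sqrt s,1/(4\nu B)\}<B$, so the KKT conditions hold on $J$. Also $\|\mathbf R\|_{\max}\le\nu'(1+B)=\lambda/(4D)$. By (\ref{eq:w2}), $\bb$ is a global minimizer, and by (\ref{eq:w1}) its error is at most $2D\lambda\le C\min\{\sqrt s\,\nu,\sqrt\nu\}$.

\medskip\noindent\textbf{Indefinite matrix.}
The concentration bounds below hold together with probability at least $1-1/p$.

\medskip\noindent\textbf{Step 1}: curvature.
This step follows \citet{LW12}. Let $s'=\lfloor c/\nu^2\rfloor$. By a union bound, every $s'\times s'$ submatrix of $\tS-\Sigma$ has spectral norm at most $C\sqrt{s'}\nu$. Splitting $\bh$ into blocks of $s'$ coordinates of decreasing modulus gives $|\bh\T(\tS-\Sigma)\bh|\le C\sqrt{s'}\nu(\|\bh\|_2+\|\bh\|_1/\sqrt{s'})^2$. For small $c$, and with $s\nu^2$ small, we deduce
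\begin{equation}\label{eq:rsc}
\bh\T\tS\bh\ge\tfrac1{2D}\|\bh\|_2^2-C\nu^2\|\bh_{J^c}\|_1^2\qquad\text{for all }\bh .
\end{equation}

\medskip\noindent\textbf{Step 2}: leaving one predictor out.
Let $\bb$ minimize $F$ among vectors supported on $J$. For $t\in J$, let $\bb^{(t)}$ be the minimizer on $J\setminus\{t\}$ for the response $y^{(t)}=y-x_t\beta_t^0$. Set either vector to zero if its quadratic form is not positive definite. By (\ref{eq:conc}) and (\ref{eq:rsc}), $\|\bb\|_2\le C\|\tC_J\|_2\le C$.

The vector $\bb_{-t}=\bb-b_t\be_t$ solves the same strongly convex problem as $\bb^{(t)}$, with the linear term changed by $\Gamma_t\beta_t^0-\tS_{J\setminus\{t\},t}\,b_t$. Here $\Gamma_t$ has entries $\mathbb P_{k(j)k(j)}(z_jx_t)$. Put $\bar\nu=\sqrt{(s+\log p)/n}$. Both $\Gamma_t$ and $\tS_{J\setminus\{t\},t}$ are within $C\bar\nu$ of $\Sigma_{J\setminus\{t\},t}$ in $\ell_2$. Therefore
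\begin{equation}\label{eq:loo}
\|\bb_{-t}-\bb^{(t)}\|_2\le C\big(|b_t-\beta_t^0|+\bar\nu|\beta_t^0|\big),
\end{equation}
and in particular $\|\bb^{(t)}\|_2\le C$.

\medskip\noindent\textbf{Step 3}: bounding $\mathbf R$.
For a linear form $f$ in the predictors and measurement errors, define
\[
R_k(f;y,\bb)=(\mathbb P_{kk}-\E)(fy)-\sum_tb_t\,(\mathbb P_{k\,k(t)}-\E)(fz_t).
\]
The $j$th entry of $\mathbf R$ is $R_{k(j)}(z_j;y,\bb)$. With $f_t=(\Sigma_{JJ}^{-1}\bx_J)_t$, write
\[
z_j=\sum_{t\in J}\sigma_{jt}f_t+(x_j^\perp+w_j).
\]
Here $x_j^\perp$ is independent of $\bx_J$ and vanishes for $j\in J$, and $\sum_{t\in J}|\sigma_{jt}|\le D$ by (\textbf{A2}).

For $j\notin J$, the form $f=x_j^\perp+w_j$ is independent of $(\bx_J,w_J,\varepsilon)$. Given these variables, $R_k(f;y,\bb)$ is centered Gaussian. Its variance is at most $C/n$ when $\|\bb\|_2\le C$ and the sample covariances of $(z_J,y)$ are bounded. So it is at most $C\nu$ in modulus.

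For $t\in J$ and $f\in\{f_t,w_t\}$, write
\[
R_k(f;y,\bb)=R_k(f;y^{(t)},\bb^{(t)})+R_k(f;x_t\beta_t^0,b_t\be_t)+R_k(f;0,\bb_{-t}-\bb^{(t)}).
\]
The form $f$ is independent of $(\bx_{J\setminus\{t\}},w_{J\setminus\{t\}},\varepsilon)$, so the same argument bounds the first term by $C\nu$. The sample covariance bound shows that the second is at most $C\nu$ and the third at most $C\bar\nu\|\bb_{-t}-\bb^{(t)}\|_2$. By (\ref{eq:loo}),
\[
\|\mathbf R\|_{\max}\le C\big(\nu+s\beta^0_{\max}/n+\bar\nu\|\bb-\bbe^0\|_{\max}\big).
\]
As $\bar\nu$ is small, (\ref{eq:w1}) and the condition on $\lambda$ give $\|\mathbf R\|_{\max}\le\lambda/(4D)$ and $\|\bb-\bbe^0\|_{\max}\le2D\lambda$.

Finally, $\|\bb\|_1\le C\sqrt s<1/\nu$, and any feasible $\bb+\bh$ has $\|\bh_{J^c}\|_1\le1/\nu$. Since $\lambda\ge C\nu$, (\ref{eq:w2}) and (\ref{eq:rsc}) give $F(\bb+\bh)-F(\bb)\ge\|\bh\|_2^2/(4D)$. So $\bb$ is the unique minimizer.
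\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $s_*=\min\{s,1/\nu,n/n_0\}$, so that the minimum in the theorem equals $\sqrt{s_*}\,\nu$. Suppose that $\hS$ has resolution $r=\epsilon\sqrt{s_*}\,\nu$. We choose $\epsilon$ small and then require $s_*$ to be large, which also makes $p$ large. The constants $C$ do not depend on $\epsilon$.

Draw $\Sigma$ from (\ref{eq:star}) with $\rho=c_0\nu$ and $q=\lfloor s_*/(8K)\rfloor$. Fix $Kq+1$ predictors outside all hubs and sites, and call one of them $o$. Let $A$ consist of the other $Kq$ together with the predictors of the sites $t_1,\ldots,t_q$. Put $N=|A|=2Kq$ and $G=\hS_{AA}$. Our choices give
\begin{equation}\label{eq:scales}
\sqrt N\,r\le\epsilon,\qquad\sqrt q\,r+qr^2\le C\epsilon q\rho,\qquad\nu+\sqrt{N/n}\le\epsilon r,\qquad N/n\le\epsilon\rho .
\end{equation}

The plan is to run the Lasso for many coefficient vectors with the same predictors, and hence with the same $\hS$. Say that $\bbe$ \emph{passes} if, for the response $\bx_i\T\bbe+\varepsilon_i$, some $\lambda$ gives a minimizer $\bb$ satisfying (\ref{eq:res}), and also
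\[
\|\tC-\Sigma\bbe\|_{\max}\le r,\qquad\|(\tC-\Sigma\bbe)_A\|_2\le r .
\]
Every $\bbe$ used below is $s$-sparse with norm at most one. Given $\Sigma$, it fails with probability at most $2/n$, by (\ref{eq:conc}) and (\ref{eq:scales}).

Call the $N+1$ vectors $\be_t/2$, for $t\in A$, and $\bmm/(2\sqrt q)$ the \emph{targets}. Let $\mathcal E$ be the event that
\begin{itemize}
\item $2r\be_o$ and all the vectors $\be_t/2\pm2r\be_o$, for $t\in A\cup\{j\}$, pass;
\item for each target $\bu$, at least nine tenths of the vectors $\bu+2r\bze$ pass, where $\bze$ ranges over the vectors equal to $\pm1$ on $A\setminus\supp(\bu)$ and to zero elsewhere.
\end{itemize}
Markov's inequality and a union bound give $P(\mathcal E^c)\le CN/n\le C\epsilon\rho$. Steps 1 to 3 are deterministic and take place on $\mathcal E$.

\medskip\noindent\textbf{Step 1}: the columns of $\hS$.
For $\bbe=2r\be_o$ we have $b_o\in[r,3r]$, and the KKT condition at $o$ gives $\lambda\le\widetilde c_o\le3r$. At any predictor $l$ it gives $|\widehat\sigma_{lo}|b_o\le\lambda+|\widetilde c_l|\le6r$. Thus $|\widehat\sigma_{lo}|\le6$.

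Next take $\bbe=\be_t/2\pm2r\be_o$, with the sign for which $\pm\widehat\sigma_{ot}\ge0$. Then
\[
\lambda=\pm\widetilde c_o\mp\widehat\sigma_{ot}b_t-\widehat\sigma_{oo}|b_o|\le3r .
\]
The KKT condition at $l$ gives $|\widehat\sigma_{lt}b_t-\sigma_{lt}/2|\le24r$. Since $|b_t-1/2|\le r$ and $\rho\le r$, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:regular}
\|(\hS-\Id)\be_t\|_{\max}\le C_1r
\end{equation}
for every $t\in A\cup\{j\}$. In particular $\|G\|_F\le\sqrt N+C_1Nr\le2\sqrt N$.

\medskip\noindent\textbf{Step 2}: controlling the oracle penalty.
Fix a target $\bu$ and any $\bh\in\mathbb R^A$. For uniform $\bze$, the three conditions
\[
\bze\T G\bu\ge0,\qquad\|G\bze\|_2\le6\sqrt N,\qquad|\bh\T\bze|\le3\|\bh\|_2
\]
fail with probabilities at most $1/2$, $1/9$ and $1/9$. So some $\bze$ satisfies all three and makes $\bu+2r\bze$ pass. Let $(\lambda,\bb)$ be the corresponding solution.

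The nonzero entries of $\bu$ share a modulus $u_*\ge1/(2\sqrt N)>r$. Hence $\sign(\bb)=\bu/u_*+\bze$ and $\|\bb-\bu\|_{\max}\le3r$. As $\|\Sigma_{AA}-\Id\|_{\op}\le q\rho^2\le r$, the KKT conditions on $A$ read
\[
G\bb=(1-\lambda/u_*)\bu+(2r-\lambda)\bze+\boldsymbol\Delta,\qquad\|\boldsymbol\Delta\|_2\le2r .
\]
Multiplying by $\bze$, which is orthogonal to $\bu$, gives
\[
(\lambda-2r)\|\bze\|_2^2=\bze\T\boldsymbol\Delta-\bze\T G\bu-\bze\T G(\bb-\bu)\le20rN .
\]
Since $\|\bze\|_2^2\ge N/2$, we get $\lambda\le42r$, and so $\lambda/u_*\le1/2$. Using also the KKT condition at the hub $j$, we have shown the following. For each target $\bu$ and each $\bh$, there are $\bb$ and $\lambda\in[0,42r]$ with
\begin{equation}\label{eq:calib}
\begin{gathered}
\|\bb-\bu\|_{\max}\le3r,\qquad|\hS_{jA}\bb-(\Sigma\bu)_j|\le Cr,\\
|\bh\T G\bb-(1-\lambda/u_*)\bh\T\bu|\le Cr\|\bh\|_2 .
\end{gathered}
\end{equation}

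\medskip\noindent\textbf{Step 3}: the inverse of $G$.
For $\bu=\be_t/2$, the last inequality gives $|\bh\T G\bb-h_t/2|\le Cr\|\bh\|_2$. If $G\bh=\mathbf 0$, summing squares over $t$ gives $\|\bh\|_2\le C\epsilon\|\bh\|_2$, so $\bh=\mathbf 0$. Thus $H=G^{-1}$ exists.

Take $\bh=H\be_l$, for which $\bh\T G\bb=b_l$. Then $|(H-\Id)_{lt}|\le Cr(1+\|\bh\|_2)$ for every $t$. Summing squares and using $\sqrt N r\le\epsilon$ gives $\|\bh\|_2\le2$.

Take instead $\bh=\bg:=H\hS_{Aj}$, for which $\bh\T G\bb=\hS_{jA}\bb$. Then $|g_t|\le\rho+Cr(1+\|\bg\|_2)$, and in the same way $\|\bg\|_2\le1$. We conclude that
\begin{equation}\label{eq:H}
\|H-\Id\|_{\max}\le Cr,\qquad\|\bg\|_{\max}\le Cr .
\end{equation}
Finally, use (\ref{eq:calib}) with $\bh=\bg$ and $\bu=\bmm/(2\sqrt q)$, for which $(\Sigma\bu)_j=\sqrt q\,\rho/2$. This gives $(1-\lambda/u_*)\bg\T\bmm\ge q\rho-C\sqrt q\,r$. By (\ref{eq:scales}) the right side is positive, and
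\begin{equation}\label{eq:gm}
\bg\T\bmm\ge(1-C\epsilon)q\rho .
\end{equation}

\medskip\noindent\textbf{Step 4}: the contradiction.
Let $\Phi=\hS^{1/2}$, and let $T$ be the set of predictors of site $t_a$. Let $P_a$ project on the orthogonal complement of the columns of $\Phi$ indexed by $A\setminus T$. This projection is a function of $\mathcal D$ and $(t_b)_{b\ne a}$.

On $\mathcal E$, the vector $\Phi\be_j-\Phi_A\bg$ is orthogonal to all the columns indexed by $A$. The Schur complement formula therefore gives
\[
\Phi_T\T P_a\Phi\be_j=\Phi_T\T P_a\Phi_T\,\bg_T=(H_{TT})^{-1}\bg_T .
\]
Since $|T|=K$, (\ref{eq:H}) implies
\begin{equation}\label{eq:schur}
|\langle P_a\Phi\be_j,\Phi\bi_{t_a}\rangle-\bg\T\bi_{t_a}|\le Cr^2 .
\end{equation}

For every site $t$, put $\bpsi_t=\Phi\bi_t/(1+KC_1r)$ if its $K$ columns satisfy the inequality (\ref{eq:regular}), and $\bpsi_t=\mathbf 0$ otherwise. These vectors depend on $\mathcal D$ alone and lie in the unit ball. Their inner products are at most $KC_1r$ in modulus, so (\ref{eq:eta}) holds for small $\epsilon$. Put $\bv_a=P_a\Phi\be_j/\max\{1,\|\Phi\be_j\|_2\}$ and $W=\sum_a\xi_a\langle\bv_a,\bpsi_{t_a}\rangle$.

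On $\mathcal E$, the bounds (\ref{eq:scales}), (\ref{eq:regular}), (\ref{eq:gm}) and (\ref{eq:schur}) give $W\ge(1-C\epsilon)q\rho$. We always have $W\ge-q$, and $P(\mathcal E^c)\le C\epsilon\rho$. Hence $\E W\ge(1-C\epsilon)q\rho$. Proposition~\ref{prop} gives $\E W\le(1-\gamma)q\rho$, which is a contradiction for small $\epsilon$.

The last assertion follows from Theorem~\ref{thm:upper}, because its condition on $n_0$ says that $n/n_0\ge\min\{s,1/\nu\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sign}}]
On $\mathcal P_s(M)$, (\ref{eq:res}) gives the correct signs once $r<1/(M\sqrt s)$. By Theorem~\ref{thm:upper}, this eventually holds for the indefinite matrix when $s\nu^2\to0$. It holds for the projected matrix, which is entrywise accurate, when $s\nu\to0$. By passing to subsequences, it remains to prove the last display of the theorem when $\liminf s\nu>0$.

Fix $\alpha>0$. Let $\mathcal S$ be the set of PSD matrices $S$ with $\|S-\Id\|_{\max}\le A_0\nu$. Choose $A_0\ge1$ so that, for large $n$, $P(\hS\notin\mathcal S)\le\alpha$ for every admissible $\Sigma$ with $\|\Sigma-\Id\|_{\max}\le\nu$. At a cost of $\alpha$ in probability, we may replace $\hS$ by $\Id$ whenever it is outside $\mathcal S$. Put $B=A_0\sqrt K/c_0$ and $\chi=\gamma/(16B)$. We will choose an integer $L$ large and then a constant $\delta$ small. Constants in $O(\cdot)$ may depend on $L$ and $A_0$ but not on $\delta$.

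\medskip\noindent\textbf{Step 1}: the parameters.
Place $L$ independent copies of the construction (\ref{eq:star}) on disjoint sets of predictors, with $\rho=c_0\nu$ and $q=\lfloor\delta/\nu\rfloor$. Then $q\rho\to c_0\delta$. Copy $l$ has hub $j_l$ and vector $\bmm_l$. Take $L$ further predictors $o_l$ and independent uniform signs $\epsilon_l,\zeta_l$, and set
\[
\sqrt s\,\bbe^0=\bar\bbe=\sum_{l\le L}\epsilon_l\chi^l\bmm_l+\delta^2\sum_{l\le L}\zeta_l\be_{o_l}.
\]
The support has size $L(Kq+1)$. For small $\delta$ and large $n$, we have $(\Sigma,\bbe^0)\in\mathcal P_s(\delta^{-2})$. The matrix $\hS$ is independent of the signs $\epsilon_l$ and $\zeta_l$.

\medskip\noindent\textbf{Step 2}: many copies are attenuated.
Let $T_{ll'}=\be_{j_l}\T\hS\bmm_{l'}$, so that $|T_{ll'}|\le Bq\rho$. Call copy $l$ \emph{attenuated} if $T_{ll}\le(1-\gamma/4)q\rho$.

Let $S\in\mathcal S$ be any function of the data $\mathcal D_l$ of copy $l$. Apply Proposition~\ref{prop} to $S^{1/2}\bi_t$ and $S^{1/2}\be_{j_l}$, each divided by $\sqrt{1+KA_0\nu}$. Condition (\ref{eq:eta}) holds because $\nu\to0$ and $n_0/n\to0$. For large $n$ we get $\E[\be_{j_l}\T S\bmm_l]\le(1-\gamma/2)q\rho$, and Markov's inequality gives
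\[
P\big(\be_{j_l}\T S\bmm_l>(1-\gamma/4)q\rho\big)\le\varpi:=\frac{B+1-\gamma/2}{B+1-\gamma/4}<1 .
\]
Let $\varpi_l(\mathcal D_l)$ be the maximum over $S\in\mathcal S$ of the conditional probability of this event given $\mathcal D_l$. The pair $(j_l,\bmm_l)$ takes finitely many values, so only finitely many events occur as $S$ varies, and a measurable maximizer exists. Hence $\E\varpi_l\le\varpi$.

The $\mathcal D_l$ are independent. Given all of them and the remaining predictors and randomization, the pairs $(j_l,\bmm_l)$ are independent, and the law of the $l$th pair depends only on $\mathcal D_l$. The number $Q$ of attenuated copies therefore satisfies
\[
\E2^{-Q}\le\E\prod_{l\le L}\frac{1+\varpi_l}2\le\Big(\frac{1+\varpi}2\Big)^L .
\]

\medskip\noindent\textbf{Step 3}: correct signs force a small penalty.
Multiply $\tC$, $\lambda$ and the minimizer $\bb$ by $\sqrt s$. By (\ref{eq:conc}), we then have $\|\tC-\Sigma\bar\bbe\|_{\max}=o(1)$ with probability tending to one. Suppose that $\sign(\bb)=\sign(\bar\bbe)$.

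Every row of $\hS-\Id$ has absolute sum $O(\delta)$ on $J$, and $\|\Sigma_{JJ}-\Id\|_\infty=o(1)$. The KKT conditions on $J$ thus give $\|\bb-\bar\bbe\|_{\max}=O(\lambda+\delta)$. If $t$ is one of the $j_l$ or $o_l$, it follows that
\[
\big((\hS-\Id)\bb\big)_t=Y_t+O(\delta\lambda+\delta^2),\qquad Y_t=\sum_{l'\le L}\epsilon_{l'}\chi^{l'}\be_t\T\hS\bmm_{l'} .
\]
Since $\zeta_lb_{o_l}>0$, the KKT condition at $o_l$ gives $\lambda\le-\zeta_lY_{o_l}+O(\delta\lambda+\delta^2)$. The $Y_{o_l}$ are independent of the $\zeta$'s. Outside an event of probability at most $2^{-L}$, some $\zeta_lY_{o_l}$ is nonnegative, and then $\lambda=O(\delta^2)$.

\medskip\noindent\textbf{Step 4}: a small penalty selects a hub.
With $\lambda=O(\delta^2)$, the KKT condition at $j_l$ requires $\epsilon_lY_{j_l}\ge\chi^lq\rho-O(\delta^2)$. By the choice of $\chi$, the copies $l'>l$ contribute at most $\chi^l\gamma q\rho/8$ to $\epsilon_lY_{j_l}$. For small $\delta$ and large $n$, every attenuated copy must therefore satisfy
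\[
\epsilon_l\sum_{l'<l}\epsilon_{l'}\chi^{l'}T_{ll'}\ge\chi^L\gamma q\rho/8-O(\delta^2)>0 .
\]
Condition on all the $T_{ll'}$ and reveal $\epsilon_1,\ldots,\epsilon_L$ in order. These $Q$ inequalities hold together with probability at most $2^{-Q}$.

The infimum over parameters is at most the average over our random choice. Thus
\[
\limsup_{n\to\infty}\pi_n(\delta^{-2})\le\alpha+2^{-L}+\Big(\frac{1+\varpi}2\Big)^L .
\]
Since $\varpi$ does not depend on $L$, the right side is below $2\alpha$ for large $L$. As $\alpha$ is arbitrary and $\pi_n(M)$ is nonincreasing in $M$, the theorem follows.
\end{proof}

\end{document}
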